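# SHORT CONVERGENCE PROOFS FOR A TWO-POINT METHOD USING DIVIDED DIFFERENCES OF ORDER ONE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give short proofs of corrected forms of the semilocal and local convergence theorems of Argyros (2007) for Kurchatov's method in Banach space, under the same Lipschitz conditions on the divided differences. Both theorems are false as printed, and we give a counterexample for every statement that we change. The semilocal theorem keeps its cubic polynomial $h$ and its criterion $\delta\le h(r)$, but needs a different radius and a change of sign in the majorizing sequence. After this change, the scalar part of the proof reduces to concavity and one Taylor inequality. The local theorem holds with half the printed radius, and a single induction proves it together with an explicit quadratic error bound.

*Mathematics Subject Classification.* 65J15, 65H10, 47J25.

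*Key words and phrases.* Banach space, Kurchatov's method, divided differences, majorant principle, local and semilocal convergence.

## 1. INTRODUCTION

Let $X$ and $Y$ be Banach spaces, let $D\subseteq X$ be open, and consider the equation

$$F(x)=0, \tag{1.1}$$

where $F\colon D\to Y$. A divided difference of order one is a bounded linear operator $[x,y]\colon X\to Y$ with $[x,y](x-y)=F(x)-F(y)$. As usual, $[x,x]=F'(x)$. We study the method

$$x_{n+1}=x_n-A_n^{-1}F(x_n),\qquad A_n=[2x_n-x_{n-1},\,x_{n-1}]\qquad(n\ge0). \tag{1.2}$$

Method (1.2) goes back to Kurchatov [7]. It was analysed by Shakhno [9] and by Argyros [1], whose treatment is modelled on Potra's study [8] of a three-point method. Variants with other convergence conditions appear in [2], [4].

The main result of [1] is the semilocal Theorem 3.1, which is accompanied by the local Theorem 2.1. **Neither is true as printed.** We prove both, with no added hypotheses, after the following corrections. The notation is that of [1] and is recalled below.

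| Place in [1] | Printed | Corrected | Counterexample |
|---|---|---|---|
| (2.5), local radius | numerator $4$ | numerator $2$ | 2.3 |
| (3.11), semilocal radius | $h(r_0)=(1-2\beta\gamma^2)\delta$ | $h(r_0)=\delta$ | 3.4(a) |
| Theorem 3.1, iterates in the ball | $n\ge-1$ | $n\ge0$ | 3.4(a) |
| (3.16), majorizing sequence | $-\beta(t_n-t_{n-1})^2$ | $+\beta(t_n-t_{n-1})^2$ | 3.4(b) |
| (3.9), closed form for $h(r)$ | divided by $1-2\beta\gamma^2$ | not divided | 3.4(c) |

The change of sign is what shortens the semilocal proof. In [1] the majorizing sequence is produced by applying (1.2) itself to a cubic. One must then show that this two-point iteration is monotone, expand its steps as rational functions, and compare these with the operator estimates. The monotonicity is asserted there without proof, and it can fail.

We instead regard (1.2) as Newton's method with an error of at most $\beta\|x_n-x_{n-1}\|^2$ in the derivative, and we *add* the corresponding quantity to the slope of the scalar Newton step. The scalar step becomes shorter than Newton's, so by concavity it cannot pass the root. The residual that it leaves behind contains exactly the term needed to absorb the error in the derivative. No rational identities or divided differences of order two enter the proof. The only operator-theoretic fact we use is the Banach lemma [6]: if $\|I-A\|\le\varepsilon<1$, then $A$ is invertible and $\|A^{-1}\|\le(1-\varepsilon)^{-1}$.

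Several ingredients are borrowed. The majorant principle is Kantorovich's [6]. The cubic and the uniqueness argument are those of [1]. The comparison of $A_n$ with $[x_n,x_n]$ occurs in the local analyses [1, (2.3)] and [3, (20)]. Ferreira and Svaiter [5] carry a bound for the residual through the induction for Newton's method, as we do here. Our contribution is the shortened scalar step, the resulting proof, and the counterexamples. Our detailed comparison is with [1]; we have not examined the proofs in [2], [4], [7], [9].

Sections 2 and 3 treat local and semilocal convergence, and their proofs are independent. Section 4 comments on the monotone convergence theorem of [1]. Open and closed balls are written $U(x,\rho)$ and $\overline U(x,\rho)$.

## 2. LOCAL CONVERGENCE OF METHOD (1.2)

**Theorem 2.1.** *Let $F$ be Fréchet-differentiable and have divided differences of order one on $D_0\subseteq D$. Assume:*

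*$x^*\in D_0$ solves (1.1), and $F'(x^*)$ is invertible;*

*there are constants $a,b,c\ge0$, not all zero, such that for $x,y\in D_0$*

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le a\|x-x^*\|, \tag{2.1}$$

$$\|F'(x^*)^{-1}([x,y]-[x,x^*])\|\le b\|y-x^*\|, \tag{2.2}$$

$$\|F'(x^*)^{-1}([y,y]-[2y-x,x])\|\le c\|y-x\|^2\quad\text{if }2y-x\in D_0; \tag{2.3}$$

*$U(x^*,3r^*)\subseteq D_0$, where*

$$r^*=\frac{2}{a+b+\sqrt{(a+b)^2+32c}}. \tag{2.4}$$

*Then for $x_{-1},x_0\in U(x^*,r^*)$ the sequence (1.2) is well defined, stays in $U(x^*,r^*)$ and converges to $x^*$. With $e_n=\|x_n-x^*\|$, $d_n=\|x_n-x_{n-1}\|$ and $q=\max\{e_{-1},e_0\}/r^*<1$, we have*

$$e_{n+1}\le\frac{be_n+cd_n^2}{1-ae_n-cd_n^2}\,e_n\qquad(n\ge0), \tag{2.5}$$

$$e_n\le r^*q^{2^n}\qquad(n\ge-1). \tag{2.6}$$

*Proof.* Multiplying $F$ and its divided differences by $F'(x^*)^{-1}$ does not change the iterates, so we may take $F'(x^*)=I$. Put $\kappa=br^*+4c(r^*)^2$. By (2.4), $ar^*+4c(r^*)^2=1-\kappa$, so $0\le\kappa\le1$.

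Estimate (2.6) holds for $n=-1,0$. Suppose it holds for $n-1$ and $n$, and put $Q=q^{2^n}$. Then $e_n\le r^*Q$, $d_n^2\le4(r^*)^2Q$ and $2x_n-x_{n-1}\in U(x^*,3r^*)$. Inserting $[x_n,x_n]$ and using (2.1)–(2.3), we get

$$\|I-A_n\|\le ae_n+cd_n^2\le(1-\kappa)Q<1,\qquad \|A_n-[x_n,x^*]\|\le be_n+cd_n^2\le\kappa Q.$$

Thus $A_n$ is invertible, and (2.5) follows from the Banach lemma and the identity

$$A_n(x_{n+1}-x^*)=(A_n-[x_n,x^*])(x_n-x^*).$$

The fraction in (2.5) is at most $\kappa Q/(1-(1-\kappa)Q)\le Q$. Hence $e_{n+1}\le r^*Q^2$, which is (2.6) for $n+1$. □

**Remark 2.2.** Theorems 2.1 and 3.1 of [1] assume that $D_0$ contains a ball and that $2y-x\in D_0$ for all $x,y\in D_0$. Then $U(z,\rho)\subseteq D_0$ implies $U(z,2\rho)\subseteq D_0$, so $D_0=X$. Our assumptions on the domain, here and in Section 3, are therefore weaker. The condition $U(x^*,3r^*)\subseteq D_0$ is suggested in [1, Remark 2.2]. We claim no novelty for (2.4), which is the radius that the estimates in [1] actually give.

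**Example 2.3.** Let $F(x)=x+x^2$ on $\mathbf R$ and $x^*=0$. Then $a=2$, $b=1$, $c=0$ and $r^*=1/3$. Also $A_0=1+2x_0$ and $x_1=x_0^2/(1+2x_0)$. The radius printed in [1] is $2/3$, which admits $x_0=-1/2$, where $A_0=0$.

In fact no ball $U(0,\rho)$ with $\rho>1/3$ is invariant. If $\rho<1/2$, then $x_1\to\rho^2/(1-2\rho)>\rho$ as $x_0\downarrow-\rho$. If $\rho\ge1/2$, then $x_1\to\infty$ as $x_0\downarrow-1/2$. So the numerator in (2.4) cannot be increased.

## 3. SEMILOCAL CONVERGENCE OF METHOD (1.2)

**Theorem 3.1.** *Let $F$ have divided differences of order one on $D_0\subseteq D$. Assume:*

*$x_{-1}$, $x_0$ and $2x_0-x_{-1}$ lie in $D_0$, and $A_0$ is invertible;*

*there are constants $\alpha,\beta\ge0$, not both zero, such that for $x,y,u,v\in D_0$*

$$\|A_0^{-1}([x,y]-[u,v])\|\le\alpha(\|x-u\|+\|y-v\|), \tag{3.1}$$

$$\|A_0^{-1}([2y-x,x]-[y,y])\|\le\beta\|y-x\|^2\quad\text{if }2y-x\in D_0; \tag{3.2}$$

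*there are constants $\gamma\ge0$ and $\delta>0$ such that*

$$\|x_0-x_{-1}\|\le\gamma,\qquad\|A_0^{-1}F(x_0)\|\le\delta,\qquad\beta\gamma^2<1,\qquad\delta\le h(r), \tag{3.3}$$

*where*

$$h(t)=(1-\beta\gamma^2)t-(\alpha+\beta\gamma)t^2-\beta t^3$$

*and $r$ is the positive zero of $h'$;*

*$U(x_0,2r_0)\subseteq D_0$, where $r_0$ is the solution of $h(t)=\delta$ in $(0,r]$.*

*Define $t_n=r_0-s_n$, where*

$$s_{-1}=-\gamma,\qquad s_0=0,\qquad s_{n+1}=s_n+\frac{\delta-h(s_n)}{h'(s_n)+\beta(s_n-s_{n-1})^2}. \tag{3.4}$$

*Then $t_n$ decreases to $0$. The sequence (1.2) is well defined, lies in $U(x_0,r_0)$ for $n\ge0$, and converges to a solution $x^*\in\overline U(x_0,r_0)$ of (1.1). For all $n\ge-1$,*

$$\|x_{n+1}-x_n\|\le t_n-t_{n+1},\qquad\|x_n-x^*\|\le t_n. \tag{3.5}$$

*If $r_1\ge r_0$ and $\alpha(2\gamma+r_0+r_1)<1$, then $x^*$ is the only solution in $D_0\cap\overline U(x_0,r_1)$.*

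*Proof.* Multiplying $F$ and its divided differences by $A_0^{-1}$, we may take $A_0=I$. Write $\sigma_n=s_n-s_{n-1}$ and $m_n=h'(s_n)+\beta\sigma_n^2$. Thus $m_0=1$, and (3.4) reads $m_n\sigma_{n+1}=\delta-h(s_n)$.

*The scalar sequence.* On $[0,r_0]$ the function $h$ is strictly increasing and strictly concave. So if $0\le s_n<r_0$, then

$$0<\delta-h(s_n)<h'(s_n)(r_0-s_n)\le m_n(r_0-s_n).$$

By induction, $m_n>0$ and $s_n<s_{n+1}<r_0$ for all $n\ge0$. For $n\ge1$ we have $0<\sigma_n\le s_n$, so the formula for $h'$ gives

$$m_n\le1-\beta\gamma^2-2\alpha s_n-\beta\sigma_n^2. \tag{3.6}$$

In particular $0<\delta-h(s_n)\le\sigma_{n+1}\to0$, so $s_n\to r_0$. Since $h''\le-2\alpha$ on $[0,r_0]$, Taylor's formula gives, for $n\ge0$,

$$\delta-h(s_{n+1})\ge m_n\sigma_{n+1}-h'(s_n)\sigma_{n+1}+\alpha\sigma_{n+1}^2=(\alpha\sigma_{n+1}+\beta\sigma_n^2)\,\sigma_{n+1}. \tag{3.7}$$

*The induction.* We claim that for all $n\ge0$

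$$\|x_n-x_{n-1}\|\le\sigma_n,\qquad\|x_n-x_0\|\le s_n,\qquad\|F(x_n)\|\le\delta-h(s_n). \tag{3.8}$$

For $n=0$ this follows from (3.3). Suppose it holds up to index $n$. If $n\ge1$, then $\|2x_n-x_{n-1}-x_0\|\le s_n+\sigma_n<2r_0$, so $A_n$ is defined. By (3.1), (3.2) and (3.6),

$$\begin{aligned}\|I-A_n\|&\le\|A_0-[x_0,x_0]\|+\|[x_0,x_0]-[x_n,x_n]\|+\|[x_n,x_n]-A_n\|\\&\le\beta\gamma^2+2\alpha s_n+\beta\sigma_n^2\le1-m_n.\end{aligned}$$

Hence $A_n$ is invertible with $\|A_n^{-1}\|\le1/m_n$, and this is also true for $n=0$. It follows that $\|x_{n+1}-x_n\|\le(\delta-h(s_n))/m_n=\sigma_{n+1}$, and so $\|x_{n+1}-x_0\|\le s_{n+1}$. By (1.2),

$$F(x_{n+1})=\big\{([x_{n+1},x_n]-[x_n,x_n])+([x_n,x_n]-A_n)\big\}(x_{n+1}-x_n).$$

By (3.1) and (3.2), its norm is at most $(\alpha\sigma_{n+1}+\beta\sigma_n^2)\sigma_{n+1}$. Now (3.7) completes the induction.

*The limit.* By (3.8), $\{x_n\}$ is a Cauchy sequence, and summing the steps gives (3.5) for its limit $x^*$. The operators $[x_n,x^*]$ are uniformly bounded by (3.1), so $F(x^*)=\lim F(x_n)=0$.

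Finally, let $y^*\in D_0\cap\overline U(x_0,r_1)$ be a solution. By (3.1),

$$\|I-[y^*,x^*]\|\le\alpha(\|2x_0-x_{-1}-y^*\|+\|x_{-1}-x^*\|)\le\alpha(2\gamma+r_0+r_1)<1.$$

So $[y^*,x^*]$ is invertible. It maps $y^*-x^*$ to $0$, and therefore $y^*=x^*$. □

**Remark 3.2** (Comparison with the statement in [1]).

(a) In place of (3.2), [1] assumes that divided differences of order two exist and satisfy

$$\|A_0^{-1}([y,x,y]-[2y-x,x,y])\|\le\beta\|x-y\|. \tag{3.9}$$

They are used there with the usual symmetry, that is, with both of the rules

$$[u,x,y](x-y)=[u,x]-[u,y],\qquad[u,x,y](u-y)=[u,x]-[y,x]. \tag{3.10}$$

The first is [1, (2.15)]. The second is used in [1, (3.22), (3.24)], and Example 3.4(d) shows that it cannot be dropped. Taking $u=y$ in the first and $u=2y-x$ in the second gives

$$[2y-x,x]-[y,y]=([2y-x,x,y]-[y,x,y])(y-x).$$

So (3.9) implies (3.2) with the same $\beta$.

(b) Our condition $\beta\gamma^2<1$ is weaker than the condition $2\beta\gamma^2\le1$ of [1]. The conditions $\alpha+\beta>0$ and $\delta>0$ are implicit there, since otherwise $r$ or $r_0$ is undefined. The domain was discussed in Remark 2.2. The polynomial $h$ and the number $r$ are those of [1]: with $\theta=\{(\alpha+\beta\gamma)^2+3\beta(1-\beta\gamma^2)\}^{1/2}$,

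$$r=\frac{1-\beta\gamma^2}{\alpha+\beta\gamma+\theta},\qquad h(r)=\tfrac13(\alpha+\beta\gamma+2\theta)r^2.$$

(c) The constants of [1, (3.15)] are $\gamma_0=\alpha+\beta\gamma+3\beta r_0$ and $\gamma_1=h'(r_0)$. Since $\delta-h(r_0-t)=\gamma_1t+\gamma_0t^2-\beta t^3$, definition (3.4) is equivalent to $t_{-1}=r_0+\gamma$, $t_0=r_0$ and

$$t_{n+1}=\frac{\gamma_0t_n+\beta(t_n-t_{n-1})^2-2\beta t_n^2}{\gamma_1+2\gamma_0t_n+\beta(t_n-t_{n-1})^2-3\beta t_n^2}\;t_n. \tag{3.11}$$

This is [1, (3.16)] with the sign of $\beta(t_n-t_{n-1})^2$ reversed. (A factor $\beta$ is missing from the denominator of [1, (3.16)] but is present in [1, (3.21)].)

**Remark 3.3.** (a) If $\delta<h(r)$, the convergence has R-order at least two. In this case $\gamma_1>0$, and the denominator in (3.11) is $m_n\ge\gamma_1$. Hence $t_{n+1}\le(\gamma_0t_n+\beta t_{n-1}^2)t_n/\gamma_1$. Choose $\rho>0$ with $\gamma_0\rho+\beta\rho^2=\gamma_1$, and $N$ with $t_{N-1}\le\rho/4$. Induction gives $t_{N+k}\le\rho\,4^{-2^k}$ for all $k\ge-1$.

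(b) The proof of Theorem 3.1 applies word for word with $h$ replaced by $(1-\beta\gamma^2)t-\alpha t^2-\frac23\beta t^3$. When $\beta>0$, this polynomial exceeds $h$ for $t>0$, so it gives a weaker criterion and a smaller radius.

**Example 3.4.** In each case $D_0=X=Y$ and $x_0=0$. In (a)–(c), $X=\mathbf R$ with the ordinary divided differences.

(a) *The radius.* Fix $\beta,\gamma>0$ with $2\beta\gamma^2<1$, and take $x_{-1}=\gamma$. Let

$$F(x)=\beta x^3+(1-\beta\gamma^2)x-\delta\qquad(|x|\le\gamma),$$

and extend $F$ to a $C^2$ function with $F''$ constant on each remaining half-line. Then $A_0=1$, $|F''|\le6\beta\gamma$, and $F''$ has Lipschitz constant $6\beta$. The integral formulas for divided differences give (3.1) with $\alpha=3\beta\gamma$, and (3.9). Also $\delta\le h(r)$ for small $\delta$.

Since $F'>0$, the zero $x^*$ is unique, and $x^*\sim\delta/(1-\beta\gamma^2)$ as $\delta\to0$. For fixed $\lambda\in(0,1)$, the root of $h(t)=\lambda\delta$ in $(0,r]$ is asymptotic to $\lambda\delta/(1-\beta\gamma^2)$. For small $\delta$, the closed ball of that radius therefore contains no solution. Thus no factor $\lambda<1$ is admissible in the equation for $r_0$, and in particular the printed factor $1-2\beta\gamma^2$ is not. Moreover, $x_{-1}\notin U(x_0,r_0)$ for small $\delta$ under either definition of $r_0$.

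(b) *The sign.* Let $F(x)=x-\delta$ with $\delta=15/64$, and take $x_{-1}=0$, $\alpha=\gamma=0$, $\beta=1$. The hypotheses of [1] hold, and both definitions give $r_0=1/4$. The printed recurrence gives

$$t_1=\frac1{64},\qquad t_2=-\frac{179}{3196}\cdot\frac1{64}<0.$$

So the printed estimate $\|x_2-x^*\|\le t_2$ fails even when the radius is correct.

(c) *The criterion.* The closed form printed in [1, (3.9)] equals $h(r)/(1-2\beta\gamma^2)$, and it cannot serve as the upper bound for $\delta$. Let $F(x)=x^2+x+1$ and $x_{-1}=1$. Then $A_0=1$, and we may take $\alpha=\gamma=\delta=1$ and $\beta=0.49$. We have

$$(1-2\beta\gamma^2)\delta=0.02<0.03561=h(0.1)\le h(r),$$

but $F$ has no real zero.

(d) *The symmetry convention.* In Euclidean $\mathbf R^2$, let $p=(0,1)$, $F(x)=x-p$ and $[u,v]\xi=\xi+\det(u-v,\xi)\,p$. Take $x_{-1}=(-1,0)$, so that $A_0=\operatorname{diag}(1,3)$, $\gamma=1$ and $\alpha=\delta=1/3$. A constant second divided difference satisfies the first rule in (3.10), so with that rule alone (3.9) holds with $\beta=0$. Then $\delta<h(r)=3/4$ and $r_0=(3-\sqrt5)/2<1$, whereas the only solution $p$ has norm $1$.

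## 4. MONOTONE CONVERGENCE OF METHOD (1.2)

**Remark 4.1.** The remaining theorem of [1], Theorem 4.1, concerns partially ordered spaces. Its hypotheses include $x_0\le y_0\le y_{-1}$ and $F(x_0)\le0\le F(y_0)$. They also require that the order interval $D_0=\langle x_0,y_{-1}\rangle$ contain $2y-x$ whenever $x\le y$ lie in $D_0$.

Taking $x=x_0$ and $y=y_{-1}$ gives $2y_{-1}-x_0\le y_{-1}$, that is, $y_{-1}\le x_0$. Hence $D_0=\{x_0\}$ and $F(x_0)=0$. The constant sequences $x_n=y_n=x_0$ then satisfy every conclusion of that theorem as it is stated.
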